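\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NNS}{C_{\mathrm{NNS}}}
\DeclareMathOperator{\Sig}{Sig}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cl}{cl}

\title{A Dichotomy for the Conditional SAGE Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Conditional SAGE hierarchy is a chain of cones $C^{(0)}\subseteq C^{(1)}\subseteq\cdots$ approximating the signomials with given exponents that are nonnegative on a convex set $\X$. In this article, we determine which of these inclusions are strict, for arbitrary real exponents and an arbitrary convex set. Either $C^{(0)}$ already contains every nonnegative signomial, or the chain is constant up to some level $p_0\le\dim\X-1$, grows strictly at every later step, and never exhausts the nonnegative signomials. The bound on $p_0$ is sharp. For compact $\X$, the first case occurs exactly when the image of $\X$ under the exponent matrix is tropically convex. In the second case, some nonnegative signomial then has no certificate with any posynomial multiplier. We also obtain a stopping rule for optimization over a compact convex set: if the lower bounds at levels $p$ and $(\dim\X+1)(p+1)-1$ agree, then both equal the minimum.
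\end{abstract}

\section{Introduction}
A \textit{signomial} is a real linear combination $f(x)=\sum_{j=1}^{\ell}c_j\exp(A_jx)$ of exponentials of linear forms. Deciding whether $f$ is nonnegative on a convex set $\X$ is hard in general, but it is a convex problem when at most one coefficient is negative. Sums of nonnegative signomials of this kind are the SAGE certificates of Chandrasekaran and Shah \cite{CS} for $\X=\R^n$, and the Conditional SAGE certificates of Murray, Chandrasekaran and Wierman \cite{MCW} for general $\X$.

The certificate becomes stronger when it is applied to $w^pf$, where $w(x)=\sum_j\exp(A_jx)$. The coefficient vectors certified in this way form a cone $C^{(p)}$. Wang, Jaini, Yu and Poupart \cite{WJYP} proved that, for rational exponents and compact $\X$, every strictly positive signomial is certified at some level. They also observed that $C^{(p)}\subseteq C^{(p+1)}$, and gave one small example in which $C^{(0)}\ne C^{(1)}$.

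This example raises a question: \textit{when does the next level certify anything new?} A priori, the chain could reach the cone of nonnegative signomials at level five, or pause there and resume later. Completeness excludes neither behavior, and an upper bound on the rate of convergence would not exclude them either. We show that neither occurs. The hierarchy can pause only at its beginning, for fewer steps than the dimension of $\X$, and once it has moved it moves at every step.

\section{Related Work and Contribution}
Dressler and Murray \cite{DM} extended the Positivstellensatz of \cite{WJYP} to real exponents and to additional nonconvex constraints. These results concern strictly positive signomials and do not compare consecutive levels. Examples in which a higher level improves on level zero appear in \cite{MCWnewton,WJYP}.

Exactness has been studied at level zero. For $\X=\R^n$, sufficient conditions are given in \cite{IdW,MCWnewton}, and Forsg{\aa}rd and de Wolff \cite{FdW} treat the equality of the SAGE and nonnegativity cones through regular subdivisions. For constrained problems, Averkov, Ellwanger, Theobald and de Wolff \cite{AETW} obtain a decomposition theorem for certain sign patterns on a Newton simplex, which gives exactness of Conditional SAGE for a univariate class. Murray, Naumann and Theobald \cite{MNT} describe the Conditional SAGE cone by sublinear circuits and show that its dual is log-convex. Tropical convexity \cite{DS} appears in the work of Blekherman et al.\ \cite{BRSVY} on logarithmic limits of moment cones.

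For sums of squares, Reznick \cite{Reznick} showed by a scaling argument that, outside Hilbert's cases, no single multiplier certifies all nonnegative forms of a given degree. A hierarchy as a whole may nevertheless certify all of them. By a theorem of Scheiderer \cite{Scheiderer}, every nonnegative ternary form becomes a sum of squares after multiplication by a power of $x_1^2+x_2^2+x_3^2$.

The contribution of this article is threefold. First, we describe the shape of the chain $(C^{(p)})$ for every convex set, including $\R^n$. In particular, Scheiderer's phenomenon has no SAGE counterpart: if the hierarchy certifies all nonnegative signomials, then level zero already does. Second, we classify the pairs of exponents and compact convex sets for which Conditional SAGE is exact. This classification concerns the whole cone, with no prescribed sign pattern. Third, we give a test of optimality that uses only the values of two relaxations. By comparison, the flat truncation test for Lasserre's hierarchy \cite{Nie} uses ranks of an optimal solution. To our knowledge, all three results are new.

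Two ingredients of the proof have precedents. Lemma~\ref{lem:dual} restates the known description of the dual SAGE cone \cite{MCW,MNT,DM} in the slightly greater generality that we need. The fact that every summand of a certificate inherits the zeros of the certified function is a standard source of obstructions; see \cite{IdW} for circuit polynomials and \cite{Lasserre} for linear programming hierarchies.

\section{Background and Notations}

\subsection{Notations}
Throughout, $A\in\R^{\ell\times n}$ has rows $A_1,\ldots,A_\ell$, the set $\X\subseteq\R^n$ is nonempty and convex, and $d=\dim\X$. Write $\Sig(c,A)(x)=\sum_jc_j\exp(A_jx)$. A \textit{posynomial} is a signomial with nonnegative coefficients.

Products, quotients, real powers, maxima, exponentials and inequalities of vectors are taken entrywise. The standard basis vectors are $e_j$, and $y_I$ is the restriction of $y$ to $I\subseteq[\ell]$. Let $\Delta_r=\{m\in\mathbb{Z}_+^\ell:\one^\top m=r\}$. For $m\in\Delta_r$, write $y^m=\prod_jy_j^{m_j}$, with $0^0=1$. The dual cone and the orthogonal complement of a set $Z$ are $Z^*$ and $Z^\perp$. We use Helly's theorem in the following form: finitely many convex subsets of $\X$ have a common point if every $d+1$ or fewer of them do.

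\subsection{SAGE Hierarchy}
A signomial is \textit{$\X$-AGE} if it is nonnegative on $\X$ and has at most one negative coefficient. It is \textit{$\X$-SAGE} if it is a finite sum of $\X$-AGE signomials. With $w(x)=\one^\top\exp(Ax)$, define
\begin{align*}
\NNS&=\{c\in\R^\ell:\Sig(c,A)\ge0\text{ on }\X\},\\
C^{(p)}&=\{c\in\R^\ell:w^p\,\Sig(c,A)\text{ is a sum of $\X$-AGE signomials with exponents }m^\top A,\ m\in\Delta_{p+1}\}.
\end{align*}
Multiplying by an exponential preserves the AGE property, so $C^{(p)}\subseteq C^{(p+1)}\subseteq\NNS$. If $A$ has a zero row $A_k$ and $f=\Sig(c,A)$, the associated lower bounds are
\[
f^{(p)}=\sup\{\lambda:c-\lambda e_k\in C^{(p)}\}\le f^*=\inf_{x\in\X}f(x).
\]

\subsection{A Toy Example}\label{sec:toy}
The bounds for a single objective may improve and then pause short of the minimum. Let $A$ have rows $(0,0),(1,1),(1,-1)$, let $c=(0,-\frac12,-\frac12)$, and let
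\[
\X=\{x:x_1=\log2,\ |x_2|\le\log(7/2)\}.
\]
Signomials that vanish on $\X$ are $\X$-SAGE (Lemma~\ref{lem:closed}), so we may compute on $\X$. With $s=\exp(x_2)\in[2/7,7/2]$, we have $f=-s-s^{-1}$ and $w=1+2s+2s^{-1}$. The decompositions
\[
f+7=(\tfrac72-s)+(\tfrac72-s^{-1}),\qquad w\,(f+4)=(7s-2s^2)+(7s^{-1}-2s^{-2})
\]
show that $f^{(0)}\ge-7$ and $f^{(1)}\ge-4$.

Now consider the linear functional $s^k\mapsto(7/2)^{|k|}$. On an AGE signomial, it is at least the value at one of the two endpoints, namely the endpoint where the negative term is largest in absolute value. It is therefore nonnegative on SAGE signomials. It is positive on $1$ and $w^2$, and it vanishes on $f+7$, on $w\,(7s-2s^2)$ and on $w\,(7s^{-1}-2s^{-2})$. Hence
\[
f^{(0)}=-7<f^{(1)}=f^{(2)}=-4<f^*=-\tfrac{53}{14}.
\]

\subsection{Hulls of the Feasible Set}
Our criteria are stated in terms of the set
\[
Y=\cl\{t\exp(Ax):t>0,\ x\in\X\}\subseteq\R_+^\ell .
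\]
\begin{definition}
For $Z\subseteq\R_+^\ell$ and $r\ge1$, the \textit{$r$th hull} of $Z$ is
\[
Z_r=\{v\in\R_+^\ell:\text{for each }I\subseteq[\ell]\text{ with }|I|\le r\text{ there is }y\in Z\text{ with }y\le v\text{ and }y_I=v_I\}.
\]
\end{definition}
Thus $Y_1\supseteq Y_2\supseteq\cdots\supseteq Y$, and $Y_1$ consists of the entrywise maxima of finitely many points of $Y$.

\section{The Main Results}
The first result needs no compactness or rationality.

\begin{theorem}\label{thm:main}
Let $A\in\R^{\ell\times n}$, and let $\X\subseteq\R^n$ be a nonempty convex set of dimension $d$. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] $C^{(0)}=\NNS$.
\item[(b)] There is an integer $0\le p_0\le d-1$ such that
\[
C^{(0)}=\cdots=C^{(p_0)}\subsetneq C^{(p_0+1)}\subsetneq C^{(p_0+2)}\subsetneq\cdots,\qquad\text{and}\qquad\bigcup_{p\ge0}C^{(p)}\ne\NNS.
\]
\end{enumerate}
Case (a) holds if and only if $\conv Y=Y_1$. For every $p\ge0$, we have $C^{(p)}=C^{(p+1)}$ if and only if $\conv Y_{p+2}=Y_1$.
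\end{theorem}

For compact sets, the convex hulls may be dropped, and the multiplier may be arbitrary.

\begin{theorem}\label{thm:compact}
Suppose in addition that $\X$ is compact, and let $K=A\X+\R\one$. The following are equivalent.
\begin{enumerate}
\item[(i)] $C^{(0)}=\NNS$.
\item[(ii)] For each $c\in\NNS$ there is a nonzero posynomial $g$, with any real exponents, such that $g\,\Sig(c,A)$ is $\X$-SAGE.
\item[(iii)] $K$ is tropically convex, that is, $\max(u,u')\in K$ for all $u,u'\in K$.
\end{enumerate}
Moreover, $C^{(p)}=C^{(p+1)}$ if and only if $Y_{p+2}=Y_1$.
\end{theorem}

For example, (iii) holds when the exponents are $0,e_1,\ldots,e_n$ and $\X$ is a box. It is, however, a restrictive condition.

\begin{corollary}
Let $\X$ be compact with nonempty interior. If the rows of $A$ are distinct and affinely dependent, then (i)--(iii) fail and case (b) holds. This applies to any $n+2$ or more distinct exponents.
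\end{corollary}
\begin{proof}
Suppose that (iii) holds. The set $K$ has an interior point $u$ relative to the subspace $W=A\R^n+\R\one$. For $h\in W$ and small $\epsilon>0$, we have $u+\epsilon\max(h,0)=\max(u+\epsilon h,u)\in K$, so $\max(h,0)\in W$. Choose $h=Ax$ with distinct entries. The vectors $\max(h-t\one,0)$, $t\in\R$, span $\R^\ell$. Hence $W=\R^\ell$, which means that the rows of $A$ are affinely independent.
\end{proof}

The last result limits the pauses seen in the toy example.

\begin{theorem}\label{thm:stop}
Let $\X$ be compact, let $A$ have a zero row, and let $f=\Sig(c,A)$. For $p\ge0$, put $q=(d+1)(p+1)-1$. If $f^{(p)}=f^{(q)}$, then $f^{(p)}=f^*$.
\end{theorem}

In particular, the level-zero bound is exact if and only if level $d$ does not improve it. Section~\ref{sec:sharp} shows that, for every $d\ge1$, neither this level $d$ nor the bound $d-1$ in Theorem~\ref{thm:main} can be lowered. The toy example shows that $q$ is also optimal for $d=p=1$.

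\section{Proof of the Main Results}
The proof of Theorem~\ref{thm:main} has two main steps. The first shows that if every nonnegative signomial has a certificate with a multiplier, then no multiplier is needed. The second shows that if $C^{(p)}=C^{(p+1)}$, then level $p$ is exact for a different feasible set, namely $Y_{p+2}$. Applying the first step to $Y_{p+2}$ then gives $C^{(p)}=C^{(0)}$.

The set $Y_{p+2}$ is not presented as the closure of its positive points, so we must allow for additional points on the boundary of the orthant, like the ``jumps'' of \cite{WJYP}. We therefore work with the following class of sets.

\begin{definition}
A nonempty closed set $Z\subseteq\R_+^\ell$ is \textit{geometric} if it is closed under multiplication by nonnegative scalars, and $y^{1-t}z^t\in Z$ for all $y,z\in Z$ and $0<t<1$. A form (homogeneous polynomial) is \textit{$Z$-AGE} if it is nonnegative on $Z$ and has at most one negative coefficient. A sum of $Z$-AGE forms of the same degree is \textit{$Z$-SAGE}.
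\end{definition}

The set $Y$ is geometric because $\X$ is convex. For any geometric $Z$, the cone $\conv Z$ is closed, since it is generated by the compact set $\{y\in Z:\one^\top y=1\}$.

\subsection{Signomials to Forms}
The proof of the following lemma is routine and is given in the appendix.

\begin{lemma}\label{lem:closed}
Let $r\ge1$. Every form of degree $r$ that vanishes on $Y$ is $Y$-SAGE, and the cone of $Y$-SAGE forms of degree $r$ is closed.
\end{lemma}

We also write $w$ for the linear form $\one^\top y$. Under $y=\exp(Ax)$, a decomposition into AGE signomials lifts to a decomposition into AGE forms, up to a form that vanishes on $Y$. By Lemma~\ref{lem:closed},
\begin{equation}\label{eq:forms}
C^{(p)}=\{c:w^p\,c^\top y\text{ is $Y$-SAGE}\},\qquad \NNS=Y^*,
\end{equation}
and all of these cones are closed.

\subsection{The Dual Cones}
Identify $V\in\R^{\Delta_r}$ with the linear functional on forms of degree $r$ given by $\langle V,y^m\rangle=V(m)$. Let $\V_r(Z)$ be the dual of the cone of $Z$-SAGE forms of degree $r$, and put $\V_r=\V_r(Y)$. Say that a point $z$ \textit{touches $V$ at $b\in\Delta_r$} if $z^m\le V(m)$ for all $m\in\Delta_r$, with equality for $m=b$.

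\begin{lemma}\label{lem:dual}
Let $Z$ be geometric.
\begin{enumerate}
\item[(i)] Each set $U_i(Z)=\{v:\text{there is }y\in Z\text{ with }y\le v,\ y_i=v_i\}$ is a closed convex cone, and $\V_1(Z)=\bigcap_iU_i(Z)=Z_1$.
\item[(ii)] $V\in\V_r(Z)$ if and only if, for each $b\in\Delta_r$, some point of $Z$ touches $V$ at $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $U_i(Z)=Z+\{s\ge0:s_i=0\}$ is invariant under scaling. It is closed because the condition $0\le y\le v$ bounds $y$. For convexity, it suffices to show that $y+z\in U_i(Z)$ for $y,z\in Z$. This is clear if $y_iz_i=0$. Otherwise, put $t=z_i/(y_i+z_i)$. By the AM/GM inequality,
\[
\Big(\frac{y}{1-t}\Big)^{1-t}\Big(\frac zt\Big)^{t}\le y+z,
\]
with equality in entry $i$, and the left side lies in $Z$.

The dual of $U_i(Z)$ is the $i$th AGE cone $\{c\in Z^*:c_j\ge0\text{ for }j\ne i\}$. Hence $U_i(Z)$ is the dual of that cone, and intersecting over $i$ proves (i). For (ii), apply (i) to the image of $Z$ under the proper map $y\mapsto(y^m)_{m\in\Delta_r}$, which is again geometric.
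\end{proof}

\begin{lemma}\label{lem:hulls}
\begin{enumerate}
\item[(i)] Each $Y_r$ is geometric, and $\spn Y_r=\spn Y$.
\item[(ii)] A vector $v\ge0$ lies in $Y_r$ if and only if $(v^m)_{m\in\Delta_r}\in\V_r$. Consequently, $Y$ and $Y_r$ have the same AGE forms in degrees $1,\ldots,r$.
\item[(iii)] $Y_r=Y$ for $r\ge d+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The conditions $y\le v$ and $y_I=v_I$ are preserved by scaling, geometric means and limits, so $Y_r$ is geometric. Lemma~\ref{lem:closed} gives $Y^\perp\subseteq C^{(0)}$. Taking duals yields $Y_1\subseteq\spn Y$.

(ii) By looking at pure powers, we see that $y$ touches $(v^m)$ at $b$ if and only if $y\le v$ and $y^b=v^b$. If $v\in Y_r$, such a point is obtained from $I=\supp b$. Conversely, let $|I|\le r$ and $I'=I\cap\supp v$. If $I'$ is empty, take $y=0$. Otherwise, take a point touching at some $b$ with support $I'$. Then $y\le v$ and $y^b=v^b>0$ force $y_I=v_I$. The last assertion follows because $Y\subseteq Y_r\subseteq Y_{r'}$ for $r'\le r$.

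(iii) Let $0\ne v\in Y_{d+1}$, let $J=\supp v$, and let $\epsilon>0$. For $j\in J$, define the convex set
\[
\X_j=\{x\in\X:\exp((A_i-A_j)x)<(v_i+\epsilon)/v_j\text{ for all }i\}.
\]
If $I\subseteq J$ and $|I|\le d+1$, some $y\in Y$ satisfies $y_j>0$ and $y_i/y_j\le v_i/v_j$ for all $i$ and all $j\in I$. Approximating $y$ by points $t\exp(Ax)$ shows that $\bigcap_{j\in I}\X_j\ne\emptyset$. By Helly's theorem, there is $x\in\bigcap_{j\in J}\X_j$. Fix $k\in J$, and let $y\in Y$ be the multiple of $\exp(Ax)$ with $y_k=v_k$. Then $y_i<v_i+\epsilon$ for all $i$, and $y_j>v_jv_k/(v_k+\epsilon)$ for $j\in J$. Letting $\epsilon\to0$ gives $v\in Y$.
\end{proof}

Let $(T_jV)(m)=V(m+e_j)$ and $P=\sum_jT_j$. These maps are the adjoints of multiplication by $y_j$ and by $w$, so they send $\V_{r+1}$ into $\V_r$. Define
\[
S^{(p)}=P^p\,\V_{p+1}\subseteq\R_+^\ell .
\]
This convex cone is closed, because $0\le V(m)\le\one^\top P^pV$ for $V\in\V_{p+1}$. By \eqref{eq:forms} and Lemma~\ref{lem:closed}, the cones $C^{(p)}$ and $S^{(p)}$ are dual to each other. Since $P^p$ sends $(v^m)_{m\in\Delta_{p+1}}$ to $(\one^\top v)^pv$, Lemma~\ref{lem:hulls}(ii) gives
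\begin{equation}\label{eq:sandwich}
\conv Y_{p+1}\subseteq S^{(p)}\subseteq S^{(0)}=Y_1 .
\end{equation}

\subsection{Certificates with Multipliers to Certificates without Multipliers}
We first show that an AGE form with zeros in $Z$ stays nonnegative on a much larger set.

\begin{lemma}\label{lem:extend}
Let $Z$ be geometric, and let $z$ be the entrywise geometric mean of points $z^{(1)},\ldots,z^{(N)}\in Z$. Put $J=\supp z$, and let $L\subseteq\R^J$ be the span of the vectors $\log(z^{(k)}_J/z_J)$. For $y\in Z$, $\delta\in L$ and $t>0$, define $u\in\R_+^\ell$ by
\[
u_i=z_i\,e^{\delta_i}(y_i/z_i)^t\quad(i\in J),\qquad u_i=0\quad(i\notin J).
\]
If a $Z$-AGE form $H$ vanishes at every $z^{(k)}$, then $H(u)\ge0$, with equality when $y=z$.
\end{lemma}
\begin{proof}
Suppose that $H$ has no negative term, or that its negative term vanishes at some $z^{(k)}$. Then all monomials of $H$ vanish at one of the points $z^{(k)}$. Each of them thus involves a variable outside $J$, and $H(u)=0$.

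Otherwise, after scaling, $H=\sum_ma_my^m-y^b$ with $a_m>0$ and $\supp b\subseteq J$. Put
\[
\theta_m^{(k)}=a_m(z^{(k)})^m/(z^{(k)})^b,\qquad\theta_m=a_mz^m/z^b .
\]
For each $k$, the numbers $\theta^{(k)}_m$ sum to $1$. Since $\theta_m$ is their geometric mean over $k$, the AM/GM inequality gives $\sum_m\theta_m\le1$. As $z\in Z$, we have $H(z)\ge0$, which is the reverse inequality. Equality in AM/GM forces $\theta_m^{(k)}=\theta_m$ for all $k$ and $m$.

Let $M$ be the set of $m$ with $\theta_m>0$, that is, with $\supp m\subseteq J$. We have shown that $(m-b)_J\perp L$ for $m\in M$. With $\rho=y_J/z_J$, and with multi-indices restricted to $J$, it follows that
\[
H(u)=z^be^{b^\top\delta}\Big(\sum_{m\in M}\theta_m(\rho^m)^t-(\rho^b)^t\Big).
\]
The bracket vanishes when $y=z$. For $\delta=0$ and $0<t<1$, we have $u=z^{1-t}y^t\in Z$, and hence
\[
\Big(\sum_{m\in M}\theta_m(\rho^m)^t\Big)^{1/t}\ge\rho^b .
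\]
Power means are nondecreasing in $t$, so this inequality holds for all $t>0$.
\end{proof}

\begin{definition}
A nonzero vector $c$ is \textit{tame on $Z$} if, for every finite set of zeros of $c^\top y$ in $Z$, there is a vector $h\ne0$ with $\supp h\subseteq\supp c$ such that $h^\top y$ is $Z$-AGE and vanishes on that set.
\end{definition}

\begin{proposition}\label{prop:tame}
Let $Z$ be geometric, and let $g$ be a form with nonnegative coefficients that is positive on $Z\setminus\{0\}$. If $c\ne0$ and $g(y)\,c^\top y$ is $Z$-SAGE, then $c$ is tame on $Z$.
\end{proposition}
\begin{proof}
Let $z^{(1)},\ldots,z^{(N)}\in Z$ be zeros of $c^\top y$. Among the sets $\Lambda_i=\{k:z_i^{(k)}>0\}$ with $i\in\supp c$, choose one, $\Lambda=\Lambda_{i_0}$, that is maximal under inclusion. If $\Lambda$ is empty, take $h=e_{i_0}$. Otherwise, define $z$, $J$ and $L$ as in Lemma~\ref{lem:extend}, using only the points $z^{(k)}$ with $k\in\Lambda$. The set $J'=J\cap\supp c$ contains $i_0$, and maximality gives
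\begin{equation}\label{eq:outside}
z^{(k)}_i=0\qquad\text{for }i\in J',\ k\notin\Lambda .
\end{equation}

Every AGE summand of $g(y)\,c^\top y$ vanishes at every $z^{(k)}$, so Lemma~\ref{lem:extend} applies to each of them. The vector $u$ of that lemma has the same support as $y^{1/2}z^{1/2}\in Z$. Hence $g(u)>0$ unless $u=0$. We conclude that
\begin{equation}\label{eq:extended}
\sum_{i\in J'}c_iz_i\,e^{\delta_i}(y_i/z_i)^t\ge0\qquad(y\in Z,\ \delta\in L,\ t>0),
\end{equation}
with equality when $y=z$.

Call $i,i'\in J'$ equivalent if $\delta_i=\delta_{i'}$ for all $\delta\in L$. Choose $\delta\in L$ taking different values on different classes, and let $B$ be the class on which it is largest. Replace $\delta$ by $s\delta$ in \eqref{eq:extended}, divide by the largest exponential, and let $s\to\infty$. This gives
\[
\sum_{i\in B}c_iz_i(y_i/z_i)^t\ge0\quad(y\in Z,\ t>0),\qquad\sum_{i\in B}c_iz_i=0 .
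\]
By the equality, there is $j\in B$ with $c_j<0$, and $B_+=\{i\in B:c_i>0\}$ is nonempty. Letting $t\to\infty$ in the inequality yields
\[
y_j/z_j\le\max_{i\in B_+}y_i/z_i\qquad(y\in Z).
\]
Thus the convex set $\{v\in U_j(Z):v_j=z_j\}$, which contains $z$, is disjoint from the open convex set $\{v\in\R^\ell:v_i<z_i\text{ for all }i\in B_+\}$. Separating them gives a nonzero $a\ge0$, supported in $B_+$, such that $a^\top v\ge a^\top z$ on the first set. Put
\[
h=a-\frac{a^\top z}{z_j}\,e_j .
\]
Then $h^\top y\ge0$ for $y\in Z$, by scaling if $y_j>0$ and trivially if $y_j=0$. So $h^\top y$ is $Z$-AGE, it is supported in $B$, and it vanishes at $z$. For $k\in\Lambda$, the vector $z_B^{(k)}$ is proportional to $z_B$, by the definition of $B$. For $k\notin\Lambda$, it is zero by \eqref{eq:outside}. Hence $h^\top z^{(k)}=0$ for all $k$.
\end{proof}

\begin{proposition}\label{prop:rigid}
Let $Z$ be geometric with $\spn Z=\spn Z_1$. If every nonzero $c\in Z^*$ is tame on $Z$, then $\conv Z=Z_1$.
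\end{proposition}
\begin{proof}
We have $\conv Z\subseteq Z_1$ by Lemma~\ref{lem:dual}. Suppose that there is $s\in Z_1\setminus\conv Z$, and let $v^\circ$ be a relative interior point of $\conv Z$. Since $s\in\spn Z$, some point $v=(1-\tau)v^\circ+\tau s$ with $0<\tau<1$ lies on the relative boundary of $\conv Z$. So there is $c\in Z^*\setminus Z^\perp$ with $c^\top v=0$. Choose such a $c$ with minimal support.

Write $v$ as a finite sum of points of $Z$. Each of them is a zero of $c^\top y$, so tameness gives an AGE vector $h\ne0$ with $\supp h\subseteq\supp c$ and $h^\top v=0$. By Lemma~\ref{lem:dual}, $h$ is nonnegative at both $s$ and $v^\circ$. Hence $h^\top v^\circ=0$, and so $h\in Z^\perp$. Subtracting a suitable multiple of $h$ from $c$ shrinks its support without changing its values on $Z$. This contradicts minimality.
\end{proof}

\subsection{Equal Levels to Level Zero}

\begin{proposition}\label{prop:stall}
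If $C^{(p)}=C^{(p+1)}$, then $S^{(p)}=\conv Y_{p+2}$.
\end{proposition}
\begin{proof}
By duality, $S^{(p)}=S^{(p+1)}$, and this cone contains $\conv Y_{p+2}$ by \eqref{eq:sandwich}. It is closed and pointed, so it suffices to show that any $v\ne0$ spanning one of its extreme rays lies in $Y_{p+2}$.

Write $v=P^{p+1}V$ with $V\in\V_{p+2}$. Define symmetric matrices
\[
Q^{(m)}_{ij}=V(m+e_i+e_j)\quad(m\in\Delta_p),\qquad Q=\sum_{m\in\Delta_p}\binom pmQ^{(m)},
\]
where $\binom pm$ is the multinomial coefficient. The $j$th column of $Q$ is $P^pT_jV\in S^{(p)}$, and the columns sum to $v$. By extremality, each column is a multiple of $v$. By symmetry, $Q=vv^\top/(\one^\top v)$.

The forms $y^m(\alpha y_i+\beta y_j)^2$ are AGE for all real $\alpha,\beta$. So every $2\times2$ principal submatrix of $Q^{(m)}$ is positive semidefinite. For $\xi=v_je_i-v_ie_j$ with $i\ne j$, we have $\xi^\top Q\xi=0$. Therefore $\xi^\top Q^{(m)}\xi=0$ for every $m$, and hence $(Q^{(m)}\xi)_i=0$. That is,
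\begin{equation}\label{eq:move}
v_j\,V(m+2e_i)=v_i\,V(m+e_i+e_j)\qquad(m\in\Delta_p).
\end{equation}

If $v_i=0$, then column $i$ of $Q$ vanishes, so $V(\mu)=0$ whenever $\mu_i>0$. For $\mu\in\Delta_{p+2}$ supported in $\supp v$, put $R(\mu)=V(\mu)/v^\mu$. Equation \eqref{eq:move} says that $R(m+e_i+e_j)=R(m+2e_i)$. Applying it repeatedly gives $R(\mu)=R((p+2)e_i)$ for every $i\in\supp\mu$. Taking $\mu=(p+1)e_i+e_j$ shows that $R$ is constant. Thus $V$ is a positive multiple of $(v^\mu)_{\mu\in\Delta_{p+2}}$, and $v\in Y_{p+2}$ by Lemma~\ref{lem:hulls}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By duality, (a) is equivalent to $\conv Y=Y_1$. We claim that the following are equivalent for each $p$:
\[
\text{(E1) }\ C^{(p)}=C^{(p+1)},\qquad\text{(E2) }\ \conv Y_{p+2}=Y_1,\qquad\text{(E3) }\ C^{(0)}=C^{(p+1)}.
\]
Assume (E1), and put $Z=Y_{p+2}$. By Lemma~\ref{lem:hulls}, $Z$ is geometric and has the same AGE forms as $Y$ in degrees $1$ and $p+1$. In particular, $Z_1=Y_1$ by Lemma~\ref{lem:dual}, and so $\spn Z=\spn Z_1$. Proposition~\ref{prop:stall} gives $Z^*=C^{(p)}$. Hence $w^pc^\top y$ is $Z$-SAGE for every $c\in Z^*$. Propositions~\ref{prop:tame} and~\ref{prop:rigid} now give (E2). Next, (E2) and \eqref{eq:sandwich} give $S^{(p+1)}=S^{(0)}$, which is (E3). Finally, (E3) implies (E1) because the cones are nested.

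Suppose that (a) fails. By (E3), the set of $p$ satisfying (E1) is an initial segment of $\mathbb{Z}_+$, possibly empty. By (E2) and Lemma~\ref{lem:hulls}(iii), it contains no $p\ge d-1$. The same lemma shows that $d\ge1$. Thus the least $p_0$ outside this segment satisfies $p_0\le d-1$, and the chain has the stated shape.

Lastly, if $\bigcup_pC^{(p)}=\NNS$, then every nonzero $c\in Y^*$ is tame on $Y$ by Proposition~\ref{prop:tame}. Proposition~\ref{prop:rigid} then gives (a), a contradiction.
\end{proof}

\subsection{Compact Sets and Tropical Convexity}
In this subsection and the next, $\X$ is compact. Then $Y=\{t\exp(Ax):t\ge0,\ x\in\X\}$, and there is $\kappa$ such that $y_i\le\kappa y_j$ on $Y$ for all $i,j$. These inequalities are AGE, so they hold on $Y_1$. Consequently $Y_r\setminus\{0\}=\exp K_r$, where $K_r$ is convex, invariant under translation by $\R\one$, and compact modulo $\R\one$. Note that $K_{d+1}=K$.

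\begin{lemma}\label{lem:extreme}
If $\X$ is compact and $\conv Y_r=Y_1$, then $Y_r=Y_1$.
\end{lemma}
\begin{proof}
Let $u$ be an extreme point of $K_1$ modulo $\R\one$. We claim that $v=\exp u$ spans an extreme ray of $Y_1$. If it does not, there is $h\notin\R\one$ with $v(\one\pm h)\in Y_1$. Then $v(\alpha\one+\beta h)\in Y_1$ whenever $|\beta|\le\alpha$. For small $|s|$ and every $i$, it follows that
\[
Y_1\ni v\big(\one+s(h-h_i\one)\big)\le v\exp\big(s(h-h_i\one)\big),
\]
with equality in entry $i$. Thus $v\exp(sh)\in U_i(Y)$ for every $i$. So $u+sh\in K_1$ for all small $|s|$, contradicting the choice of $u$.

Every extreme ray of $\conv Y_r$ lies in $Y_r$. Hence, modulo $\R\one$, the convex set $K_r$ contains all extreme points of the compact convex set $K_1$. It follows that $K_r=K_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Theorem~\ref{thm:main} and Lemma~\ref{lem:extreme} give the final assertion. Since $Y=Y_{d+1}$, they also show that (i) is equivalent to $Y=Y_1$, which is (iii). Clearly (i) implies (ii).

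Assume (ii). Let $0\ne c\in\NNS$, and fix a posynomial $g$ and an AGE decomposition of $g\,\Sig(c,A)$. Form a matrix $A'$ by appending to $A$ the exponents of $g$, and also the row $\alpha-A_1$ for each exponent $\alpha$ in the decomposition. Let $Y'$ be the geometric set associated with $A'$ and $\X$.

Now $g$ is a nonzero linear form with nonnegative coefficients in the enlarged set of variables. It is positive on $Y'\setminus\{0\}$, because compactness makes all these points strictly positive. Each exponent in the decomposition is a sum of two rows of $A'$. So, by Lemma~\ref{lem:closed}, the quadratic form $g(y)\,c^\top y$ is $Y'$-SAGE, where $c$ is padded with zeros. By Proposition~\ref{prop:tame}, $c$ is tame on $Y'$. Tameness involves only the coordinates in $\supp c$, and $Y'$ projects onto $Y$. Hence $c$ is tame on $Y$, and Proposition~\ref{prop:rigid} gives (i).
\end{proof}

\subsection{Equal Bounds to a Minimizer}
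\begin{proof}[Proof of Theorem~\ref{thm:stop}]
Let $A_k=0$. The bounds are finite because the forms $\kappa y_k-y_j$ are AGE, and they are attained because the cones are closed. Put $\lambda=f^{(p)}=f^{(q)}$ and $c'=c-\lambda e_k$. We may assume $c'\ne0$. Write
\[
w^p\,c'^\top y=\sum_iH_i
\]
with nonzero $Y$-AGE forms $H_i$ of degree $p+1$.

The vector $c'$ lies on the boundary of $C^{(q)}$, so there is a nonzero $V\in\V_{q+1}$ with $\langle V,w^qc'^\top y\rangle=0$. Expanding $w^{q-p}$ writes this number as a sum of nonnegative terms. Hence
\begin{equation}\label{eq:slack}
\langle V,y^\mu H_i\rangle=0\qquad\text{for all }i\text{ and all }\mu\in\Delta_{q-p}.
\end{equation}
By Lemma~\ref{lem:dual}, some nonzero point of $Y$ touches $V$. That point is strictly positive, and so $V$ is strictly positive. By \eqref{eq:slack}, each $H_i$ therefore has a negative term, say a multiple of $y^{b_i}$.

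The function $x\mapsto H_i(\exp(Ax))\exp(-b_i^\top Ax)$ is a posynomial minus a constant. It is convex and nonnegative on $\X$, so its zero set $\X_i\subseteq\X$ is convex. Take any indices $i_0,\ldots,i_d$, with repetition allowed. Then $b=b_{i_0}+\cdots+b_{i_d}$ lies in $\Delta_{q+1}$. Let $z=t\exp(Ax)\in Y$ touch $V$ at $b$, where $t>0$ because $V(b)>0$. For each $i\in\{i_0,\ldots,i_d\}$, the only negative term of $y^{b-b_i}H_i$ is a multiple of $y^b$. Thus
\[
0\le z^{b-b_i}H_i(z)\le\langle V,y^{b-b_i}H_i\rangle=0,
\]
and $x\in\X_i$. By Helly's theorem, all the sets $\X_i$ have a common point $x^*$. Then $f(x^*)=\lambda$, so $f^*=\lambda$.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}
For $n=1$, the following construction is essentially the toy example of \cite{WJYP}.

\begin{proposition}
Let $n\ge1$, let $A_0=0$, and let $A_1,\ldots,A_{n+1}\in\R^n$ be affinely independent with sum zero. Let $\X$ be the $n$-dimensional simplex $\{x:A_jx\le1,\ j=1,\ldots,n+1\}$. Then case (b) of Theorem~\ref{thm:main} holds with $p_0=n-1$. Moreover, $f(x)=-\sum_{j\ge1}\exp(A_jx)$ satisfies $f^{(0)}=\cdots=f^{(n-1)}<f^*$.
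\end{proposition}
\begin{proof}
Consider
\[
K'=\Big\{u:u_j\le u_0+1\text{ for all }j\ge1,\ \ \sum_{j\ge1}(u_j-u_0)\ge0\Big\}.
\]
The set $K$ is the proper subset of $K'$ on which the sum is zero. Since $K'$ is closed under entrywise maxima, $K_1\subseteq K'$.

Conversely, let $u\in K'$ and $|I|\le n$. Some $j\in\{1,\ldots,n+1\}$ lies outside $I$. Lowering $u_j$ until the sum vanishes gives a point of $K$ that is below $u$ and agrees with $u$ on $I$. Hence $K'\subseteq K_n$. Therefore $Y_1=Y_n\ne Y_{n+1}=Y$, and Theorem~\ref{thm:compact} gives $p_0=n-1$.

Finally, $(1,e,\ldots,e)\in Y_1=S^{(0)}$, so $f^{(n-1)}=f^{(0)}\le-(n+1)e$. The concave function $f$ attains its minimum at a vertex of $\X$, so $f^*=-ne-e^{-n}$, which is larger.
\end{proof}

\section{Discussion and Future Work}
In this article, we determined which steps of the Conditional SAGE hierarchy enlarge the cone of certified signomials. For compact $\X$, the result complements the Positivstellens\"atze of \cite{WJYP,DM}. Their hypothesis of strict positivity can be weakened to nonnegativity exactly when $A\X+\R\one$ is tropically convex, and in that case the multiplier is unnecessary.

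Several questions remain open. We have shown that the level $q$ in Theorem~\ref{thm:stop} is optimal for $p=0$ and for $d=p=1$, but we do not know whether it can be replaced by $p+O(d)$ in general. Theorem~\ref{thm:main} covers unbounded sets with the multipliers $w^p$, whereas our treatment of arbitrary posynomials uses compactness, since a posynomial may vanish at boundary points of $Y$. Finally, in case (b) we produce a signomial that no level certifies. It would be useful to know whether, for compact $\X$, finite convergence then fails on an open set of objectives.

\section*{Appendix}
\textbf{Proof of Lemma~\ref{lem:closed}.} Replacing $A$ by the matrix with rows $m^\top A$, $m\in\Delta_r$, reduces the statement to $r=1$.

Group the indices $j$ according to proportionality of the functions $\exp(A_jx)$ on $\X$. Exponentials from different groups have different linear parts on the affine hull of $\X$. Since $\X$ has nonempty relative interior, representatives of the groups are linearly independent on $\X$. Thus $Y^\perp$ is spanned by vectors with exactly two nonzero entries, of opposite signs. Such a vector and its negative are both AGE, which proves the first claim.

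Let $O_i=\{c:c_j\ge0\text{ for }j\ne i\}$. By the first claim, the SAGE cone is the sum over $i$ of the cones
\[
(Y^*\cap O_i)+Y^\perp=Y^*\cap(O_i+Y^\perp).
\]
Each of them is closed, because $O_i+Y^\perp$ is polyhedral. Modulo $Y^\perp$, they are closed convex subcones of the pointed cone $Y^*/Y^\perp$. In this quotient, a sum of elements of these cones vanishes only if every term does, so the sum of the cones is closed \cite[Corollary~9.1.3]{Rockafellar}. Its preimage in $\R^\ell$ is the SAGE cone, which is therefore closed. \qed

\end{document}
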